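# The Information Cost of Variational Learning ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a $k$-sparse vector in $\mathbb R^n$ by $\ell_1$ minimization takes about $2H$ Gaussian measurements, where $H=k\log(n/k)$. Variational Learning ISTA (VLISTA) can use fewer, because it samples its dictionaries from a posterior that sees the data. It pays for this in the Kullback–Leibler (KL) term of its objective. We determine the price for sparse sign vectors and $m\sim2\alpha H$ measurements, $0<\alpha<1$.

If one dictionary is sampled and the LASSO is solved exactly, the least KL term is asymptotically $(1-\alpha)H$. If the dictionary is refined over $T\ge2$ layers, it is $(1-T\alpha+(T-1)\alpha^{T/(T-1)})H$. Two refined layers are therefore strictly cheaper than any single dictionary run to convergence. We also obtain the trade-off between KL and reconstruction error at each depth, and the KL weight at which the optimal posterior collapses. The main tool is a sharp exponential bound on the success probability of arbitrary first-order methods on typical instances.

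## 1 Introduction

Compressed sensing estimates a signal $s\in\mathbb R^n$ from measurements $y\approx\Phi s$, where $\Phi$ has $m<n$ rows. Given a dictionary $\Psi\in\mathbb R^{n\times b}$, the usual estimate is $\Psi\hat x$, with

$$\hat x\in\arg\min_x\ \|y-\Phi\Psi x\|^2+\lambda\|x\|_1. \tag{1}$$

ISTA solves this problem iteratively (Daubechies et al., 2004), and LISTA turns a few of its iterations into a trainable network (Gregor & LeCun, 2010).

VLISTA (Massoli et al., 2024) makes the dictionary random. Each layer draws its own dictionary from a posterior that depends on $y$, on $\Phi$ and on the previous iterate. Training penalizes the KL divergence from this posterior to a prior that does not see the data. The dictionaries thus carry advice about the current instance, and the KL term measures how much. This suggests two questions. *How many nats of advice make up for missing measurements? Does refining the dictionary between layers reduce that amount?*

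**Our Contribution.** We answer both questions, with exact leading constants, in the Gaussian model of sparse regression.

- We find the least KL term of a $T$-layer model at every error level. The lower bound holds for arbitrary priors, posteriors and dictionary sizes. Factorized Gaussians attain it.
- We bound the success probability of every method that makes $T$ adaptive gradient queries. No regularity is assumed, and for $k=n^c$, $0<c<1$, the depth can be any $n^{o(1)}$.
- We locate the KL weight at which the optimal model passes from full recovery to posterior collapse.
- We show that solving (1) with the best distribution over a single dictionary costs $H-m/2$ nats, the same as one layer.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 evaluates them, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Works

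Recovery guarantees for unfolded ISTA usually rest on coherence conditions (Chen et al., 2018). Massoli et al. (2024) give such a guarantee for layer-dependent dictionaries, but do not analyze the size of their KL term. Reading that term as a rate to be traded against distortion follows Alemi et al. (2018).

The closest lower bounds for iterative methods are those of Celentano et al. (2020) and Montanari & Wu (2022). They show that Bayes approximate message passing is optimal among first-order methods with Lipschitz updates and a constant number of iterations, when $m$ is proportional to $n$. Their side information is independent of the sensing matrix. Our advice may depend on that matrix in any way, which forces us to control events of probability $e^{-\Theta(H)}$. Takeuchi (2024) treats sublinear sparsity for a specific message passing algorithm. For convex decoders, Celentano & Montanari (2019) bound the error of permutation-invariant penalties in the proportional regime. Our dictionaries have no symmetry and are selected after seeing the data. We are not aware of earlier sharp bounds on the advice needed by either class.

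The gap between exhaustive search and efficient sparse regression is studied by Reeves et al. (2019) and Gamarnik & Zadik (2022). Our large-depth constant is the height of the barrier in the first-moment exponent familiar from that work.

We borrow several techniques. Gaussian conditioning is due to Bolthausen (2014), and truncated likelihood ratios were used against adaptive matrix queries by Simchowitz et al. (2018). Successive decoding and the division of coordinates into sections come from sparse superposition codes (Joseph & Barron, 2014). Our single-dictionary bound uses sprinkling, as in work on sunflowers (Alweiss et al., 2021).

## 3 Background

### 3.1 Sparse linear inverse problems

Let $\mathcal X$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. We observe

$$y=\Phi s+z,$$

where $s$ is uniform on $\mathcal X$, and $\Phi\in\mathbb R^{m\times n}$ and $z\in\mathbb R^m$ have standard Gaussian entries, all independent. By rotation invariance, signals that are sparse in another orthonormal dictionary give the same problem. Logarithms are natural. Put $L=\log(n/k)$ and $H=kL$, so that $e^H\le|\mathcal X|\le e^{H+2k}$. Throughout,

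$$k\to\infty,\qquad L\to\infty,\qquad \frac m{2H}\to\alpha\in(0,1).$$

### 3.2 VLISTA

Let $\eta_\theta$ denote soft thresholding. Starting from $x_0=0\in\mathbb R^b$, layer $t=1,\dots,T$ computes

$$\Psi_t\sim q_t(\cdot\mid x_{t-1},y,\Phi),\qquad x_t=\eta_{\theta_t}\big(x_{t-1}+\gamma_t(\Phi\Psi_t)^\top(y-\Phi\Psi_tx_{t-1})\big).$$

A final linear layer returns $\hat s=Wx_T$. The prior is a Markov chain $p_1(\Psi_1)\prod_{t\ge2}p_t(\Psi_t\mid\Psi_{t-1})$. The *rate* and the *error* of the model are

$$R=\sum_{t=1}^T\mathbb E\,D_{KL}(q_t\,\|\,p_t),\qquad \mathrm{err}=\min\{1,\ \|\hat s-s\|^2/k\}.$$

The width $b$, the matrix $W$ and the kernels $p_t,q_t$ are arbitrary. This includes the original model, which shares its networks across layers and takes $p_1$ standard Gaussian.

An augmentation network may compute $(\theta_t,\gamma_t)$ from $(\Phi,\Psi_t)$. We assume finite precision: the whole schedule takes values in a fixed set of size $e^{o(H)}$. The depth is either fixed, or tends to infinity with

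$$\log T=o(L),\qquad T\log k=o(H). \tag{2}$$

In both cases $O(\log k)$ bits per parameter are allowed.

## 4 Method

### 4.1 Refined dictionaries

The following picture suggests the answer. Locating one coordinate of $s$ takes $L$ nats. When a fraction $D_t$ of the support is still unexplained, the gradient supplies $(\alpha/D_t)L$ of them, and the dictionary must supply the rest. A path $1=D_1\ge\dots\ge D_{T+1}$ should thus cost $H$ times

$$\mathrm{cost}(D_1,\dots,D_{T+1})=\sum_{t\le T:\ D_t\ge\alpha}(D_t-D_{t+1})\Big(1-\frac\alpha{D_t}\Big). \tag{3}$$

As we show in the appendix, the cheapest path ending at $D$ has cost

$$\kappa_T(D)=\max_{D\le\Delta\le1}F_T(\Delta),\qquad F_T(\Delta)=1-\Delta-\alpha T(1-\Delta^{1/T}).$$

**Theorem 4.1.**

1. Every sequence of $T$-layer models satisfies $R\ge(\mathbb E\,\kappa_T(\mathrm{err})-o(1))H$.
2. For every $D\in[0,1)$ there are $T$-layer models with $\mathrm{err}\to D$ in probability and $R\le(\kappa_T(D)+o(1))H$. Their priors and posteriors are factorized Gaussians, and their step sizes and thresholds do not depend on the data.

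The function $F_T$ is concave, and for $T\ge2$ its maximizer is $\alpha^{T/(T-1)}$. Vanishing error therefore costs

$$\kappa_1(0)=1-\alpha,\qquad \kappa_T(0)=1-T\alpha+(T-1)\alpha^{T/(T-1)}\quad(T\ge2).$$

In particular $\kappa_2(0)=(1-\alpha)^2$. As $T\to\infty$, the cost decreases to $1-\alpha+\alpha\log\alpha$, which is positive.

The lower bound does not use soft thresholding. A *$T$-query method* starts from $u_1=0$, receives $g_t=\Phi^\top(y-\Phi u_t)$, and chooses $u_{t+1}$ as any measurable function of $g_1,\dots,g_t$. Its output is $\hat s=u_{T+1}$.

**Proposition 4.2.** For every small $\epsilon>0$ there is an event $\mathcal G$, depending only on $(s,\Phi,z)$ and of probability $1-o(1)$, such that

$$\mathbb P\big(\mathcal G\cap\{\|\hat s-s\|^2\le Dk\}\big)\le\exp\big(-(\kappa_T(D)-O(\epsilon))H\big)$$

for large $n$, uniformly over $T$-query methods and $D\in[0,1]$.

Now consider the training objective that combines the final error with a weighted KL term.

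**Corollary 4.3.** Fix $T$ and $\omega>0$. The infimum of $\mathbb E\,\mathrm{err}+\omega R/H$ over $T$-layer models tends to $\min\{1,\omega\kappa_T(0)\}$. If $\omega\kappa_T(0)<1$, models within $o(1)$ of the infimum have $\mathbb E\,\mathrm{err}\to0$. If $\omega\kappa_T(0)>1$, they have $\mathbb E\,\mathrm{err}\to1$ and $R=o(H)$.

### 4.2 A single dictionary

A *variational LASSO* draws one dictionary $\Psi\sim q(\cdot\mid y,\Phi)$ and returns $\hat s=\Psi\hat x$ for a solution $\hat x$ of (1). Both $\lambda>0$ and the choice of solution may depend arbitrarily on $(y,\Phi,\Psi)$. Its rate relative to a prior $p$ is $R=\mathbb E\,D_{KL}(q\|p)$.

**Theorem 4.4.** Every variational LASSO with $\mathrm{err}\to0$ in probability has $R\ge H-m/2-o(H)$. This bound is attained.

Each measurement is thus worth half a nat to the LASSO. Selecting from a list of $M$ dictionaries has rate at most $\log M$ under the uniform prior. Hence a list that contains a successful dictionary with probability tending to one must have at least $\exp(H-m/2-o(H))$ members.

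## 5 Numerical Values

Table 1 evaluates the formulas above. It does not report trained networks.

**Table 1: Least asymptotic rate $R/H$ for vanishing error (the lower the better).**

| $\alpha$ | One dictionary, exact LASSO | $T=1$ | $T=2$ | $T=3$ | $T\to\infty$ |
|---|---|---|---|---|---|
| 0.25 | 0.7500 | 0.7500 | 0.5625 | 0.5000 | 0.4034 |
| 0.50 | 0.5000 | 0.5000 | 0.2500 | 0.2071 | 0.1534 |
| 0.90 | 0.1000 | 0.1000 | 0.0100 | 0.0076 | 0.0052 |

As $\alpha\to1$, the second layer saves an unbounded factor. All further layers together save a factor tending to two.

## 6 Conclusion

The KL term of VLISTA compensates for missing measurements at an explicit exchange rate. Refining the dictionary improves this rate, whereas solving the LASSO with one dictionary does no better than a single layer.

These results concern information: our optimal posteriors use exhaustive search, and we do not claim that training finds them. Unequal amplitudes, depths beyond (2), and the variational LASSO at nonvanishing error remain open.

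## Impact Statement

This work is theoretical. It shows that a large KL term can be forced by a shortage of measurements even when the true dictionary is known. Such a term should not automatically be read as uncertainty about the dictionary.

## Appendix A: Theoretical Analysis

Let $\epsilon>0$ be a constant, small in terms of $\alpha$, with $1/\epsilon$ an integer. Constants in $O(\epsilon)$ depend only on $\alpha$, while $o(\cdot)$ terms may depend on $\epsilon$. The theorems follow by letting $\epsilon\to0$ slowly.

We write $S=\operatorname{supp}s$, $s_J$ for the restriction of $s$ to $J$, and $\Pi_K$ for orthogonal projection onto $K$. We use three standard facts.

- Since $k^a/a!\le e^k$, we have $\binom Na\le e^k(N/k)^a$.
- For $N\ge d$, all singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+a$ of $\sqrt N$, except with probability $2e^{-a^2/2}$.
- For bounded $g$, the Donsker–Varadhan inequality states that

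$$D_{KL}(Q\|P)\ge\mathbb E_Q\,g-\log\mathbb E_P\,e^g. \tag{4}$$

### A.1 Proof of Proposition 4.2

We identify the parts of $s$ that each query has found, and show that they can be described with $o(H)$ nats. For each description, we compare the true model with one in which $y$ is independent of $\Phi$.

#### A.1.1 Proof - step 1: the typical event

Define

$$\Gamma(r,\beta)=\{i:\ (\Phi^\top r)_i^2\ge2L(\beta-\epsilon)\|r\|^2\}.$$

For $J\subseteq S$ with $|J|\ge\alpha k$, put $r_J=\Phi s_J+z$ and $\beta_J=\alpha k/|J|$. Let $\mathcal G$ be the event that

$$\|\Phi_S^\top\Phi_S/m-I\|\le L^{-1/3},\qquad\|z\|<2\sqrt m, \tag{5}$$

and that, for all such $J$,

$$|\Gamma(r_J,\beta_J)|\le4ke^{(1-\beta_J+\epsilon)L},\qquad|J\setminus\Gamma(r_J,\beta_J)|\le\epsilon k. \tag{6}$$

**Lemma A.1.** $\mathbb P(\mathcal G)\to1$.

*Proof.* Condition (5) holds with high probability because $k/m=O(1/L)$.

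Given $(s,\Phi_S,z)$, the size of $\Gamma(r_J,\beta_J)\setminus S$ is binomial with mean at most $M=ke^{(1-\beta_J+\epsilon)L}\ge k$. It exceeds $3M$ with probability at most $e^{-M}\le e^{-k}$. A union bound over $2^k$ sets gives the first part of (6).

Under (5), uniformly in $J$, the vector $\Phi_S^\top r_J/\|r_J\|$ is within $o(\sqrt m)$ of $\sqrt{m/|J|}\,s_J$. Also $m/|J|=(2+o(1))L\beta_J$. Each element of $J\setminus\Gamma(r_J,\beta_J)$ therefore contributes at least a constant multiple of $L$ to the squared distance. There are $o(m/L)=o(k)$ such elements. ∎

#### A.1.2 Proof - step 2: recording the progress

Call a coordinate $i$ *heavy* for a subspace $K$ if $\|\Pi_Ke_i\|^2\ge\epsilon^2/k$. There are at most $k\dim K/\epsilon^2$ heavy coordinates.

Set $K_1=\{0\}$ and $v_1=s$. In round $t=1,\dots,T$, start with $w=0$ and repeat the following operation for as long as it applies:

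> If more than $\epsilon^2k$ coordinates of $\operatorname{supp}(v_t-w)$ are heavy for $K_t+\operatorname{span}(u_{t+1},w)$, copy these entries of $v_t$ into $w$.

Call the result $w_t$, and put

$$v_{t+1}=v_t-w_t,\qquad K_{t+1}=K_t+\operatorname{span}(u_{t+1},w_t),\qquad D_t=\|v_t\|^2/k.$$

Let $v$ be any coordinate restriction of $v_t$. Its part on the heavy coordinates of $K_t$ has norm at most $\epsilon\sqrt k$. Each other entry contributes at most $\epsilon/\sqrt k$ to $\|\Pi_{K_t}v\|$. Hence $\|\Pi_{K_t}v\|\le2\epsilon\sqrt k$. Since $s-v_t\in K_t$, we obtain

$$\operatorname{dist}^2(s,K_t)\ge(D_t-4\epsilon^2)k,\qquad\operatorname{dist}^2(w_t,K_t)\ge\|w_t\|^2-4\epsilon^2k. \tag{7}$$

As $\hat s\in K_{T+1}$, the inequality $\|\hat s-s\|^2\le Dk$ implies $D_{T+1}\le D+4\epsilon^2$.

The *record* of a run lists, for each operation, its round, the ranks of the copied coordinates within the current heavy set, and their signs. There are at most $\epsilon^{-2}$ operations, which copy at most $k$ entries in total. Heavy sets have size at most $N=2Tk/\epsilon^2$. By (2), the number of records is at most

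$$(1+Tke^k)^{1/\epsilon^2}(2N/k)^k=e^{o(H)}. \tag{8}$$

A record determines $D_1,\dots,D_{T+1}$. It can also be *replayed* on any pair $(y,\Phi)$ without knowing $s$: write the listed signs at the listed ranks, ignoring ranks that do not exist. This defines $w_t$ and $K_t$ as functions of $(y,\Phi)$. They agree with the objects above whenever the record is the true one.

#### A.1.3 Proof - step 3: the probability of one record

**Lemma A.2.** For each record,

$$\mathbb P(\mathcal G\text{ holds and this record is the true one})\le\exp\big(-(\mathrm{cost}(D_1,\dots,D_{T+1})-O(\epsilon))H\big).$$

*Proof.* Use the replayed $w_t$ and $K_t$. Let $\tau$ be the last $t\le T$ with $D_t\ge\alpha$. Put $\beta=\alpha/D_\tau$, and $\rho_t=D_{t+1}/D_t$ for $t\le\tau$. Define

$$Y_t=\operatorname{span}(y)+\Phi K_t,\qquad r_t=y-\Phi(w_1+\dots+w_{t-1})\in Y_t.$$

Note that $\dim Y_t\le2T=o(m)$. Let $\mathcal F_t$ be generated by $y$ and by $\Phi\Pi_{K_j}$ and $\Pi_{Y_j}\Phi$ for $j\le t$. Since $u_j\in K_j$, it determines $g_1,\dots,g_t$, and hence $u_{t+1}$, $w_t$ and $K_{t+1}$.

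Under the null law $\mathbb P_0$, let $y\sim\mathcal N(0,(k+1)I)$ be independent of the Gaussian matrix $\Phi$. Each quantity revealed after $y$ is a linear function of $\Phi$ whose coefficients are determined by earlier revelations. Gaussian conditioning thus gives

$$\Pi_{Y_t^\perp}\Phi\,\Pi_{K_t^\perp}\text{ is a standard Gaussian map }K_t^\perp\to Y_t^\perp,\text{ given }\mathcal F_t. \tag{9}$$

*Consequences of typicality.* Let $\mathcal A\in\mathcal F_\tau$ be the event that:

1. $\|y\|^2\le(1+\epsilon)mk$;
2. $|\Gamma(r_\tau,\beta)|\le4ke^{(1-\beta+\epsilon)L}$;
3. for every $t<\tau$ with $D_t-D_{t+1}\ge\epsilon$, we have $w_t\notin K_t$ and
$$\operatorname{dist}^2(\Phi w_t,Y_t)\le(1+5\epsilon)\rho_tm\operatorname{dist}^2(w_t,K_t).$$

Let $\mathcal C$ be the $\mathcal F_\tau$-measurable set of $s'\in\mathcal X$ such that:

- $\operatorname{dist}^2(s',K_\tau)\ge(D_\tau-4\epsilon^2)k$;
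- $s'-w_1-\dots-w_\tau$ is a $\{0,\pm1\}$-vector with $D_{\tau+1}k$ nonzero entries, at most $\epsilon k$ of them outside $\Gamma(r_\tau,\beta)$.

If $\mathcal G$ holds and the record is true, then $\mathcal A$ holds and $s\in\mathcal C$. Indeed, $r_t=\Phi v_t+z$, so everything except item 3 follows directly from (5)–(7). For item 3, the orthogonality of $w_t$ and $v_{t+1}$ gives

$$\|w_t-(1-\rho_t)v_t\|^2=\rho_t\|w_t\|^2\ge\alpha\epsilon k.$$

By (5),

$$\operatorname{dist}^2(\Phi w_t,Y_t)\le\|\Phi w_t-(1-\rho_t)r_t\|^2\le(1+o(1))\,m\rho_t\|w_t\|^2.$$

By (7), $\operatorname{dist}^2(w_t,K_t)\ge(1-4\epsilon)\|w_t\|^2$, and item 3 follows.

*The null probability.* By (9), given $\mathcal F_t$ and $w_t\notin K_t$, the ratio of the two squared distances in item 3 is chi-squared with at least $m-2T$ degrees of freedom. Chernoff's bound with parameter $(1-\rho_t)/(2\rho_t)$ bounds the conditional probability of that inequality by

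$$\rho_t^{m/2-T}\exp\big(\tfrac m2(1+5\epsilon)(1-\rho_t)\big).$$

The inequality is $\mathcal F_{t+1}$-measurable, so these bounds multiply.

We have $\prod_{t<\tau}\rho_t=D_\tau\ge\alpha$, and hence $\sum_{t<\tau}(1-\rho_t)\le\log(1/\alpha)$. A round omitted from item 3 has $1-\rho_t\le\epsilon/\alpha$, so $|\log\rho_t+1-\rho_t|=O(\epsilon)(1-\rho_t)$. Consequently, uniformly in $T$,

$$\log\mathbb P_0(\mathcal A)\le\Big(\alpha\log D_\tau+\alpha\sum_{t<\tau}(1-\rho_t)+O(\epsilon)\Big)H. \tag{10}$$

*The number of candidates.* Choose at most $D_{\tau+1}k$ positions in $\Gamma(r_\tau,\beta)$, at most $\epsilon k$ positions elsewhere, and their signs. Since $\beta D_{\tau+1}=\alpha\rho_\tau$, on $\mathcal A$ we get

$$\log|\mathcal C|\le\big(D_{\tau+1}-\alpha\rho_\tau+O(\epsilon)\big)H. \tag{11}$$

*The likelihood ratio.* Given $s=s'$, the density of $(y,\Phi)$ relative to $\mathbb P_0$ is

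$$Z_{s'}=(k+1)^{m/2}\exp\Big(\frac{\|y\|^2}{2(k+1)}-\frac{\|y-\Phi s'\|^2}2\Big).$$

The projection of $y-\Phi s'$ onto $Y_\tau^\perp$ is $-\Pi_{Y_\tau^\perp}\Phi\Pi_{K_\tau^\perp}s'$. By (9),

$$\mathbb E_0\big[e^{-\|y-\Phi s'\|^2/2}\mid\mathcal F_\tau\big]\le\big(1+\operatorname{dist}^2(s',K_\tau)\big)^{-(m/2-T)}.$$

Since $T\log k=o(H)$, on $\mathcal A\cap\{s'\in\mathcal C\}$ this gives

$$\log\mathbb E_0[Z_{s'}\mid\mathcal F_\tau]\le\big(\alpha-\alpha\log D_\tau+O(\epsilon)\big)H. \tag{12}$$

The probability in the lemma is at most

$$e^{-H}\,\mathbb E_0\Big[1_{\mathcal A}\sum_{s'\in\mathcal C}\mathbb E_0[Z_{s'}\mid\mathcal F_\tau]\Big].$$

By (10)–(12), its logarithm divided by $H$ is at most

$$-1+D_{\tau+1}+\alpha\sum_{t\le\tau}(1-\rho_t)+O(\epsilon)=-\mathrm{cost}(D_1,\dots,D_{T+1})+O(\epsilon).\qquad∎$$

#### A.1.4 Proof - step 4: the cheapest path

Suppose that $D_{T+1}\le D+4\epsilon^2$. Replacing $D_{T+1}$ by $\min(D_{T+1},D)$ raises (3) by at most $4\epsilon^2$, so we may assume $D_{T+1}\le D$.

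For a positive $\Delta\in[D,1]$, let $D_t'=\max(D_t,\Delta)$. Comparing term by term and then using the AM–GM inequality,

$$\mathrm{cost}\ge\sum_{t=1}^T(D_t'-D_{t+1}')\Big(1-\frac\alpha{D_t'}\Big)=1-\Delta-\alpha\sum_{t=1}^T\Big(1-\frac{D_{t+1}'}{D_t'}\Big)\ge F_T(\Delta).$$

The case $\Delta=0$ follows by continuity. Every record of a successful run thus has cost at least $\kappa_T(D)-4\epsilon^2$. Summing Lemma A.2 over the records counted in (8) proves the proposition. ∎

### A.2 Proof of Theorem 4.1

#### A.2.1 Proof - step 1: the lower bound

Let $Q$ and $P$ be the laws of $(s,\Phi,z,\Psi_{1:T})$ when the dictionaries come from the posterior and from the prior, respectively. The chain rule gives $R=D_{KL}(Q\|P)$.

Under $P$, the dictionaries are independent of the instance. Once the dictionaries and the schedule are frozen, the network is a $T$-query method with $u_t=\Psi_tx_{t-1}$ for $t\le T$. After a union bound over the $e^{o(H)}$ schedules, the bound of Proposition 4.2 therefore holds for the network under $P$.

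The function $\kappa_T$ is nonincreasing and vanishes at $1$. It is 1-Lipschitz because $F_T'\ge-1$. Take $g=H\kappa_T(\mathrm{err})1_{\mathcal G}$. Splitting the range of the error into intervals of length $\epsilon$ gives

$$\mathbb E_Pe^g\le1+\sum_{j=1}^{1/\epsilon}e^{(\kappa_T(j\epsilon)+\epsilon)H}P\big(\mathcal G\cap\{\|\hat s-s\|^2\le j\epsilon k\}\big)\le e^{O(\epsilon)H}.$$

Since $Q(\mathcal G)\to1$, inequality (4) proves part 1.

#### A.2.2 Proof - step 2: what the posterior can know

**Lemma A.3.** The minimizer $\tilde s$ of $\|y-\Phi s'\|$ over $s'\in\mathcal X$ equals $s$ with probability $1-o(1)$.

*Proof.* A fixed $s'$ fits at least as well as $s$ with probability at most

$$\mathbb E\,e^{-\|\Phi(s-s')\|^2/8}=(1+\|s-s'\|^2/4)^{-m/2}.$$

Fix an integer $j$ with $\alpha\log(1+j/4)>2$. Competitors that differ from $s$ in at least $j$ entries contribute $e^{-\Omega(H)}$ in total. The others contribute at most $(3n)^j(5/4)^{-m/2}$, which tends to zero because $m/\log n\to\infty$. ∎

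#### A.2.3 Proof - step 3: a successive decoder

It suffices to prove part 2 for fixed $T$. Indeed, $\kappa_T(D)$ decreases to a limit as $T$ grows, and layers with $\gamma_t=\theta_t=0$ and $q_t=p_t$ do nothing at no cost.

If $T=1$, take the path $(1,D)$. Otherwise put $\Delta=\max(D,\alpha^{T/(T-1)})$, and take $D_t=\Delta^{(t-1)/T}$ for $t\le T$ and $D_{T+1}=D$. In both cases $D_T\ge\alpha$ and the cost is $\kappa_T(D)$. Here we use that the last step is free when $\Delta>D$, since then $D_T=\alpha$.

Split off from $s$, in increasing order of position, disjoint pieces $w_1,\dots,w_T$ with $(D_t-D_{t+1})k+O(1)$ entries each. Put $v_t=s-\sum_{i<t}w_i$. The posterior uses the corresponding pieces of $\tilde s$. By Lemma A.3, we may analyze its error using those of $s$. Define

$$\beta_t=\frac\alpha{D_t}\le1,\qquad c_t=1-\beta_t+\epsilon,\qquad\theta=1+\frac\epsilon2,\qquad A_t^2=\frac{nD_tk}m,\qquad\sigma_t^2=\frac{c_t}{2LA_t^2}.$$

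Let $G_t$ be independent standard Gaussian $n\times n$ matrices. Starting from $\hat s_0=0$, run

$$\begin{aligned}a_t&=\Phi^\top(y-\Phi\hat s_{t-1})/m,& M_t&=\beta_tI+\frac{c_t\,a_tw_t^\top}{A_t\max(A_t,\|a_t\|)}+\sigma_tG_t,\\ \xi_t&=\tfrac2\epsilon\,\eta_\theta(M_t^\top a_t),&\hat s_t&=\hat s_{t-1}+\xi_t.\end{aligned} \tag{13}$$

The prior for $M_t$ omits the rank-one term. The KL divergence in round $t$ is then at most $c_t^2\|w_t\|^2/(2A_t^2\sigma_t^2)=c_t\|w_t\|^2L$. The total is at most $(\kappa_T(D)+\epsilon+o(1))H$.

**Lemma A.4.** With high probability, each $\xi_t$ has at most $2k$ nonzero entries, and $\|\xi_t-w_t\|=o(\sqrt k)$.

*Proof.* With high probability, (5) holds and all $m$ singular values of $\Phi$ are $(1+o(1))\sqrt n$, since $m=o(n)$. By a union bound over supports, also $\|\Phi h\|=O(\sqrt m)\|h\|$ for all $3Tk$-sparse $h$.

Argue by induction on $t$. The vector $h=\sum_{i<t}(w_i-\xi_i)$ is $3Tk$-sparse and has norm $o(\sqrt k)$. With $r_t=\Phi v_t+z$, we have $a_t=\Phi^\top(r_t+\Phi h)/m$, so $\|a_t\|=(1+o(1))A_t$. The vector $g=G_t^\top a_t/\|a_t\|$ is standard Gaussian and independent of the instance. We can write $M_t^\top a_t=U+E$, where

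$$U=\frac{\beta_t}m\Phi^\top r_t+c_tw_t+\sqrt{\frac{c_t}{2L}}\,g,\qquad E=\frac{\beta_t}m\Phi^\top\Phi h+o(1)\,w_t+o(1)\,\frac g{\sqrt L},$$

and the $o(1)$ factors are scalars. The $k$ largest entries of $g$ have norm $O(\sqrt H)$ with high probability. Together with the bound on sparse vectors, this shows that $E$ has norm $o(\sqrt k)$ on every set of $k$ coordinates.

By (5), $U_S$ is within $o(\sqrt k)$ of $(1+\epsilon)w_t+\beta_tv_{t+1}$. The map $\eta_\theta$ is 1-Lipschitz and sends that vector to $\frac\epsilon2w_t$. This proves the claim on $S$.

Given $(s,\Phi_S,z)$, each $U_i$ with $i\notin S$ is a centered Gaussian of variance

$$\frac{\beta_t^2\|r_t\|^2}{m^2}+\frac{c_t}{2L}=\frac{1+\epsilon+o(1)}{2L}.$$

Fix $\theta'$ with $\sqrt{1+\epsilon}<\theta'<\theta$. By the Gaussian tail bound, both $\#\{i\notin S:|U_i|>\theta'\}$ and $\sum_{i\notin S}\eta_\theta(U_i)^2$ have conditional expectation $o(ne^{-L})=o(k)$. Moreover, only $o(k)$ coordinates have $|E_i|>\theta-\theta'$. Outside $S$, the vector $\xi_t$ therefore has $o(k)$ nonzero entries and norm $o(\sqrt k)$. ∎

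It follows that $\|\hat s_T-s\|^2/k\to D$ in probability.

#### A.2.4 Proof - step 4: realization by VLISTA

Take $b=Tn$ and divide $x$ into $T$ blocks. For a large $\Lambda$, let $\Lambda_t=\Lambda^{T-t}$ and $W_t=\frac2{\epsilon\Lambda_t}I$. Set

$$W=[W_1,\dots,W_T],\qquad\Psi_t=[W_1,\dots,W_{t-1},M_t,0,\dots,0],\qquad\gamma_t=\Lambda_t/m,\qquad\theta_t=\Lambda_t\theta.$$

Here $M_t$ is given by (13) with $Wx_{t-1}$ in place of $\hat s_{t-1}$. Its law depends only on $(x_{t-1},y,\Phi)$, and the bound on the rate is unchanged.

The blocks $t,\dots,T$ of $x_{t-1}$ vanish, so $\Psi_tx_{t-1}=Wx_{t-1}$. Layer $t$ writes $\Lambda_t\eta_\theta(M_t^\top a_t)$ in block $t$, which contributes $\xi_t$ to $Wx_t$. It changes the contribution of a block $i<t$ by at most

$$\frac{2\Lambda_t}{\epsilon\Lambda_i}\Big(\frac{2\|a_t\|}{\epsilon\Lambda_i}+\theta\sqrt n\Big).$$

For fixed $n$, this tends to zero as $\Lambda\to\infty$. The recursion (13) is continuous, so $Wx_T\to\hat s_T$ almost surely. A sufficiently large $\Lambda=\Lambda(n)$ thus gives $\mathrm{err}\to D$.

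Finally, give the deterministic entries of each $\Psi_t$ the same small positive variance under prior and posterior. This adds no KL divergence and, by continuity, preserves the limit of the error. Part 2 follows. ∎

### A.3 Proof of Corollary 4.3

The function $\kappa_T$ is constant to the left of the maximizer of $F_T$ and equals $F_T$ to its right. It is therefore concave, and $\kappa_T(D)\ge(1-D)\kappa_T(0)$. By Theorem 4.1, the objective is at least

$$\mathbb E\,\mathrm{err}+\omega\kappa_T(0)(1-\mathbb E\,\mathrm{err})-o(1).$$

This expression is affine in $\mathbb E\,\mathrm{err}$. Its values at $0$ and $1$ are attained asymptotically by the model of Theorem 4.1 with $D=0$ and by the zero estimator. All claims follow. ∎

### A.4 Proof of Theorem 4.4

Put $\delta=\epsilon^2/12$. For a fixed dictionary $\Psi$, let $\mathcal E$ be the event that (5) holds and that, for some $\lambda>0$, a solution of (1) satisfies $\|\Psi\hat x-s\|\le\delta\sqrt k$. We show that, uniformly in $\Psi$,

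$$\mathbb P(\mathcal E)\le e^{-(1-\alpha-O(\epsilon))H}. \tag{14}$$

The lower bound then follows from (4) with $g=(1-\alpha)H1_{\mathcal E}$.

#### A.4.1 Proof - step 1: ordering the signals

Generate $s$ as follows. Draw disjoint sections $V_1,\dots,V_k$ of size $N=\lfloor n/k\rfloor$ and signs $\zeta\in\{\pm1\}^n$, uniformly at random. Then draw a uniform *transversal* $S=\{i_1,\dots,i_k\}$ with $i_j\in V_j$, and set $s=\zeta_S$. Condition on the sections and signs, and write $\phi_i=\zeta_i\Phi e_i$. There are $N^k=e^{H-o(H)}$ transversals.

Call $S$ *feasible* if $\|\Psi x-\zeta_S\|\le\delta\sqrt k$ for some $x$, and let $x(S)$ be such a vector of least $\ell_1$ norm. Order the feasible transversals by $\|x(S)\|_1$, breaking ties arbitrarily. This order $\prec$ does not depend on $\Phi$.

Fix $S$ and suppose that $\mathcal E$ holds. Then $S$ is feasible and $\hat x\ne0$. The residual $r=y-\Phi\Psi\hat x$ satisfies $2(\Phi\Psi)^\top r\in\lambda\,\partial\|\hat x\|_1$, so $r\ne0$. Put $\nu=r/\|r\|$. Every $S'\prec S$ has $\|x(S')\|_1\le\|\hat x\|_1$, and the subgradient inequality gives

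$$\langle\nu,\Phi\Psi x(S')\rangle\le\langle\nu,\Phi\Psi\hat x\rangle\le\langle\nu,y\rangle\le\langle\nu,\Phi\zeta_S\rangle+2\sqrt m.$$

Consider the at most $2e^H$ fixed vectors $h=\Psi x(S')-\zeta_{S'}$ and $h=\zeta_{S'}-\zeta_S$. Except with probability $e^{-3H}$, they all satisfy

$$\|\Phi h\|\le(\sqrt m+3\sqrt H)\|h\|\le4.5\sqrt H\,\|h\|.$$

Replace $\nu$ by a nearest point of a fixed $\delta$-net of the unit sphere, of size at most $(3/\delta)^m$. For large $n$, we then have

$$\langle\nu,\Phi(\zeta_{S'}-\zeta_S)\rangle\le12\delta k\sqrt L=\epsilon^2k\sqrt L\qquad\text{for all }S'\prec S. \tag{15}$$

Let $\ell_j$ be the least positive integer with $\ell_j\ge\langle\nu,\phi_{i_j}\rangle+\epsilon\sqrt L$. By (5), the vector $\ell$ belongs to

$$\mathcal L=\{\ell\in\mathbb Z_{>0}^k:\ \|\ell+\mathbf 1\|\le\sqrt m+2\epsilon\sqrt H\}.$$

Every member of $\mathcal L$ has $\sum_j\ell_j\le2k\sqrt L$, so $|\mathcal L|\le(2e\sqrt L)^k=e^{o(H)}$.

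Say that a feasible $S$ is *isolated* in a set $U$ if no $S'\prec S$ satisfies $S'\subseteq S\cup U$ and $|S'\setminus S|>\epsilon k$. Then our $S$ is isolated in

$$U(\nu,\ell)=\bigcup_j\{i\in V_j:\ \langle\nu,\phi_i\rangle\ge\ell_j\}.$$

Otherwise each of more than $\epsilon k$ changed sections would add at least $\epsilon\sqrt L$ to the left side of (15).

#### A.4.2 Proof - step 2: few signals can be isolated

**Lemma A.5.** Let $U$ contain each element of $V_j$ independently with probability $\pi_j>0$, and let $M\ge1$ be an integer. All but at most $(2eM)^kN^{\epsilon k}/\prod_j\pi_j$ feasible transversals are isolated in $U$ with probability at most $e^{-kM}$.

*Proof.* Let $U_0$ have inclusion probabilities $\pi_j/M$, and let $\iota(S)$ be the probability that $S$ is isolated in $U_0$. Isolation depends only on $U_0\setminus S$, so it is independent of the event $S\subseteq U_0$.

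An isolated $S\subseteq U_0$ differs in at most $\epsilon k$ sections from the first feasible transversal contained in $U_0$. There are thus at most $2^kN^{\epsilon k}$ such $S$. Taking expectations,

$$\prod_j\frac{\pi_j}M\sum_S\iota(S)\le2^kN^{\epsilon k}.$$

This gives the stated bound on the number of $S$ with $\iota(S)>e^{-k}$.

The set $U$ can be coupled to contain $M$ independent copies of $U_0$. Isolation in $U$ implies isolation in each copy, and so has probability at most $\iota(S)^M$. ∎

For fixed $\nu$ and $\ell\in\mathcal L$, the set $U(\nu,\ell)$ is of this form, with

$$\pi_j=\mathbb P(\mathcal N(0,1)\ge\ell_j)\ge e^{-1-(\ell_j+1)^2/2}.$$

These probabilities do not depend on $\nu$, and $\prod_j\pi_j^{-1}\le e^{(\alpha+O(\epsilon))H}$.

Take $M=\lceil L^2\rceil$, so that $(2eM)^k=e^{o(H)}$. The transversals that are exceptional in Lemma A.5 for some $\ell\in\mathcal L$ form a fraction at most $e^{-(1-\alpha-O(\epsilon))H}$ of all transversals. For every other $S$, a union bound over $\nu$ and $\ell$ gives

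$$\mathbb P(\mathcal E\mid S)\le e^{-3H}+|\mathcal L|(3/\delta)^me^{-HL}\le e^{-2H}.$$

This proves (14).

#### A.4.3 Proof - step 3: attaining the bound

Under the prior, let $\Psi$ be diagonal with independent Bernoulli entries of mean $e^{-(1-\alpha+\epsilon)L}$. The posterior sets the entries on $\operatorname{supp}\tilde s$ to one and leaves the others unchanged. Its rate is $(1-\alpha+\epsilon)H$.

By Lemma A.3, we may assume that the retained coordinates are $S$ together with a random set independent of $(\Phi,z)$. With high probability their number is $n'=(1+o(1))ke^{(\alpha-\epsilon)L}$.

We use the following consequence of Chandrasekaran et al. (2012, Theorem 3.2, Corollary 3.3 and Proposition 3.10). Let $s\in\mathbb R^{n'}$ be $k$-sparse, let $\Phi'$ be a standard Gaussian $m\times n'$ matrix, and let $a>0$. With probability at least $1-e^{-a^2/2}$, every $h$ with $\|s+h\|_1\le\|s\|_1$ satisfies

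$$\|\Phi'h\|\ge\Big(\sqrt{m-1}-\sqrt{2k\log(n'/k)+2k}-a\Big)\|h\|.$$

For $a=\sqrt k$, the factor in parentheses is at least $c\sqrt m$, with $c=c(\alpha,\epsilon)>0$.

Let $\hat x$ minimize $\|x\|_1$ subject to $\|y-\Phi\Psi x\|^2\le4m$. On (5), the vector $s$ is strictly feasible and $0$ is infeasible. Hence $\|\Psi\hat x-s\|\le4/c=o(\sqrt k)$ with high probability. Moreover, the constraint has a positive Lagrange multiplier, so $\hat x$ solves (1) for some $\lambda>0$. ∎
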